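# The Role of Memory in Data-driven LQR: Trading Samples for State Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how much of the sample efficiency of identification is available to an algorithm that cannot store a model. We study the linear quadratic regulator for a noise-free, controllable, single-input plant with $n$ states that starts at rest. A learner is a dynamical system with $S$ real state variables that reads $T$ samples.

Suppose first that the learner must accept every input that is informative on episodes of length $N$. If it is continuous or semialgebraic and returns the optimal gain on some open set of plants, then $S\lceil T/N\rceil\geq n(n-5)/4$. A direct algorithm attains this order on generic plants. For episodes of length about $n$, and $S$ between the orders $n$ and $n^2$, the sample complexity is therefore $\Theta(n^3/S)$. For deterministic continuous learners, a lower bound of the same order holds for approximating the optimal cost within any fixed factor, even on stable plants with well-conditioned data.

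We then let the learner design its input by feedback. An exact semialgebraic learner that uses $O(n)$ samples still needs $\Omega(n^2)$ state variables on every open set of plants, although the gain has only $n$ entries.

## 1 Introduction

Data-driven control methods are called indirect when they estimate a model and direct when they do not. For the linear quadratic regulator (LQR), Tu and Recht [2] separated the two approaches statistically. Without noise, van Waarde et al. [3] showed that data which determine the optimal gain also determine the plant, apart from a degenerate case. That result describes what the data must contain. It leaves open what an algorithm must retain.

Song and Iannelli [1] compared two noise-free policy iteration schemes by treating the algorithms as dynamical systems. Their indirect scheme (IPI) uses recursive least squares and accepts any locally persistent data. Their direct scheme (DPI) needs a special input and at least $n(n+1)$ samples per iteration. They conclude that a model saves samples and frees the choice of excitation, because it accumulates information across episodes.

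Here we examine how far any other algorithm can improve on this comparison. We measure an algorithm by the dimension $S$ of its state, and we take a single input. A model then has $n^2+n$ entries and a gain has $n$, so a learner with $S\ll n^2$ is direct in a precise sense.

Memory lower bounds are known for parity learning [4], for regression with independent Gaussian samples [5, 6], and for finding null vectors in one pass [7]. These bounds count bits, and their learners do not steer a plant. Communication with real messages was studied by Abelson [8] and more recently in [10]. The closest result in that line is by Luo and Tsitsiklis [9], who proved a quadratic bound for an entry of a matrix inverse in a restricted class of two-party protocols. Over finite fields, quadratic bounds for singularity and rank are proved in [11, 12], with consequences for multi-pass streaming. These matrix bounds divide the input among the parties in advance. A learner that designs its excitation observes overlapping, adaptively chosen linear combinations of the unknowns, so no such division is available.

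We borrow several tools:

- the fooling-set argument for equality [13], used in a topological form;
- the block Krylov method of Wiedemann and Coppersmith [14, 15];
- the Fourier transform of nonsingularity [11];
- the cylinder inequality of Babai, Nisan and Szegedy [16], combined with the previous tool as in the generalized discrepancy method [17].

Our contributions, which to our knowledge are new, are:

1. a lower bound for exact continuous or semialgebraic learners that accept any informative input, valid on every open set of plants;
2. a bound of the same order for constant-factor approximation by deterministic continuous learners;
3. an algorithm that matches the first bound, up to a constant, on generic plants;
4. a proof that no feedback excitation lets an exact semialgebraic learner combine $O(n)$ samples with $o(n^2)$ state variables.

Section 2 defines the model. Sections 3 and 4 treat supplied and designed inputs. Section 5 compares the results with [1], and Section 6 concludes. The proofs are in the appendices.

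### Notation

The standard basis vectors are $e_j$. The shift matrix $Z$ satisfies $Ze_j=e_{j+1}$ and $Ze_n=0$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_Q^2=v^*Qv$. The symbol $\int$ denotes the average over the unit circle $|z|=1$. A map is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities.

## 2 Problem Setting and Preliminaries

Consider
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R,\quad n\geq10. \tag{1}$$
Except in Theorem 5, the pair $(A,B)$ is controllable and $x_0=0$. The cost is $\sum_t(x_t^\top Qx_t+Ru_t^2)$, with known weights $Q\succ0$ and $R>0$.

A stabilizing feedback $u=Kx$ has cost $x^\top P_Kx$ from the state $x$. The optimal gain $K^*$ minimizes $P_K$. We measure performance by the cost of a unit input pulse,
$$\mathcal J(K)=R+B^\top P_KB,$$
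and put $\mathcal J(K)=\infty$ if $K$ is not stabilizing.

### 2.1 Learners as dynamical systems

**Definition 1 (Learner).** A learner with $S$ state variables and $T$ samples is a system
$$s_0=0,\qquad s_{t+1}=f_t(s_t,x_t,u_t)\in\mathbb R^S\quad(0\leq t<T),\qquad \hat K=o(s_T). \tag{2}$$
It is *passive* if the input is supplied to it, and *active* if it sets $u_t=g_t(s_t,x_t)$. It is *continuous*, or *semialgebraic*, if all its maps are. The maps may depend on the weights and on the class of plants considered, but not on the plant.

Semialgebraic maps include arithmetic, branching, least squares, and exact solution of Lyapunov and Riccati equations. Thus the updates of IPI and DPI are semialgebraic. Only the state carried from one sample to the next is counted. Some regularity is necessary, because an arbitrary map can encode all the data in the digits of one number.

**Definition 2 (Informative input).** Let $N\geq n+1$. An input is *$N$-informative* for a plant if, in every episode $iN\leq t<(i+1)N$, the vectors $(x_t,u_t)$ span $\mathbb R^{n+1}$.

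This is the local persistency of [1, Definition 2], with window and interval $N$ and without a uniform lower bound.

### 2.2 Canonical coordinates

Every controllable plant has a unique representation
$$A=C(Z-e_1a^\top)C^{-1},\qquad B=Ce_1,$$
with $a\in\mathbb R^n$ and $C=[c_1\ \cdots\ c_n]$ invertible. This correspondence is a semialgebraic homeomorphism, and we identify the plant with $(a,C)$. The trajectory is
$$x_t=C\xi_t,\qquad \xi_t=(\sigma_{t-1},\ldots,\sigma_{t-n})^\top,\qquad \sigma_t=u_t-a^\top\xi_t, \tag{3}$$
where $\sigma_t=0$ for $t<0$. For a gain $K$, put $\kappa=KC$ and
$$a(z)=1+\sum_{j=1}^na_jz^j,\qquad c(z)=\sum_{j=1}^nc_jz^j,\qquad p_\kappa(z)=a(z)-\sum_{j=1}^n\kappa_jz^j.$$
Define the autocorrelations $r_i=\sum_{j=1}^{n-i}c_j^\top Qc_{j+i}$ for $0\leq i<n$. On the unit circle, define
$$\Phi(z)=R|a(z)|^2+\|c(z)\|_Q^2=R|a(z)|^2+\sum_{|i|<n}r_{|i|}z^i. \tag{4}$$
The following facts are classical.

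**Lemma 1.**

1. The gain $K$ is stabilizing exactly when $p_\kappa$ has no zero in the closed unit disc. In that case $\mathcal J(K)=\int\Phi/|p_\kappa|^2$.
2. With $\kappa^*=K^*C$, we have $\Phi=\mathcal J(K^*)|p_{\kappa^*}|^2$ and $\mathcal J(K^*)=\exp\int\log\Phi$.
3. The row $\kappa^*$ depends only on $(a,r)$. It is semialgebraic, and it is analytic in $(a,C)$.

A short proof is included in Appendix A.1.

## 3 Learning from Supplied Data

### 3.1 Lower bounds

The first bound holds however accurately the plant is known beforehand, as long as it ranges over an open set.

**Theorem 1.** Let $\mathcal P$ be a nonempty open set of controllable plants. Suppose that a passive learner, continuous or semialgebraic, returns $K^*$ for every plant in $\mathcal P$ and every $N$-informative input. Then
$$S\left\lceil\frac TN\right\rceil\geq\frac{n(n-5)}4. \tag{5}$$

The proof, in Appendix A.3, uses a single periodic input whose data are globally persistent. Under this input the columns of $C$ appear one after another. The gain depends on the correlation between the early and the late columns, and only the learner's state can carry information between them.

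Many schemes converge only asymptotically. The next theorem shows that the obstruction does not come from demanding exactness. Let $\mathcal F_\Lambda$ be the set of plants with
$$a=0,\qquad \|C\|\leq\Lambda,\qquad\|C^{-1}\|\leq\Lambda.$$
These plants satisfy $A^n=0$ and $\|A^t\|\leq\Lambda^2$. If one unit pulse is applied every $N$ steps, the Gram matrix of the data in each episode has eigenvalues in $[\Lambda^{-2},\Lambda^2]$.

**Theorem 2.** Let $Q=I$ and $R=1$. For every $\Gamma>1$ there are positive constants $\Lambda,\varepsilon,n_0$ with the following property. Let $n\geq n_0$ and $N\geq n+1$, and apply one unit pulse every $N$ steps. Then every continuous passive learner with $S\lceil T/N\rceil\leq\varepsilon n^2$ satisfies
$$\mathcal J(\hat K)\geq\Gamma\,\mathcal J(K^*)$$
for some plant in $\mathcal F_\Lambda$.

The proof is in Appendix A.4.

### 3.2 Algorithm definition

Put $M=C^\top$. A learner that knows $a$ can track $\xi_t$ by (3). For any matrix $W$ it holds that
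$$W^\top x_t=(MW)^\top\xi_t.$$
The vectors $\xi_t$ of an informative episode span $\mathbb R^n$. The learner can therefore compute $MW$ by recording the first $\xi_t$ of the episode, the inputs, and the projections $W^\top x_t$. We call this a *product*. It takes one episode.

Fix $1\leq b\leq n$ and let $d=\lceil n/b\rceil$. Let $E$ consist of the first $b$ columns of the identity, and define
$$\mathcal R=[E\ \ ME\ \cdots\ M^{d-1}E],\qquad \mathcal O=[E\ \ M^\top E\ \cdots\ (M^\top)^{d-1}E]^\top.$$
Neither matrix is stored.

**Algorithm 1 (Direct LQR with limited memory).**

1. Record $u_t$ and $e_1^\top x_t$ for two episodes. Compute $a$ and $\xi_{2N}$.
2. Use $d$ products to compute $Mw$ for the columns $w$ of $Q^{1/2}$, taking $b$ columns at a time. Add the autocorrelation of each $Mw$ to a running sum, then discard $Mw$. The sum is $r$. Compute $\kappa^*$ from $(a,r)$.
3. Use $2d-1$ products to compute $M^i[E\ \ \kappa^{*\top}]$ for $i\leq2d-1$. Keep the current matrix and the first $b$ rows of all earlier ones. Find the minimum-norm solution $\gamma$ of $\mathcal OM\mathcal R\gamma=\mathcal O\kappa^{*\top}$.
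4. Evaluate $\hat K^\top=\mathcal R\gamma$ by Horner's rule, using $d-1$ products.

### 3.3 Sample complexity

**Theorem 3.** For every $1\leq b\leq n$ and $N\geq n+1$, Algorithm 1 is a semialgebraic learner with
$$S\leq20bN,\qquad T=4N\lceil n/b\rceil.$$
On an open dense set of plants, it returns $K^*$ for every $N$-informative input.

The proof is in Appendix B.

**Corollary 1.** Let $n<N\leq2n$ and $40n\leq S\leq n^2/16$. Consider passive semialgebraic learners with $S$ state variables that return $K^*$ for all $N$-informative inputs on some nonempty open set of plants. The least number of samples such a learner can use is $\Theta(n^3/S)$.

*Proof.* By (5), $\lceil T/N\rceil\geq n^2/(8S)\geq2$, so $T\geq n^3/(16S)$. For the upper bound, take $b=\lfloor S/(20N)\rfloor$ in Theorem 3. ∎

## 4 Learning with Designed Excitation

An active learner escapes the proof of Theorem 1. It can superpose pulses so that early and late columns of $C$ appear in the same sample, and it can adapt these combinations to what it has seen. Even so, it cannot match identification with a small state.

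**Theorem 4.** Suppose that an active semialgebraic learner returns $K^*$ on a nonempty open set of controllable plants. With $k=\lceil2T/n\rceil$,
$$kS+T+8n\geq\left\lfloor\frac{n-1}{15^{k+6}}\right\rfloor^2. \tag{6}$$
In particular, $T=O(n)$ implies $S=\Omega(n^2)$. For fixed $\varepsilon\in(0,1]$, the bound $S=O(n^{2-\varepsilon})$ implies $T=\Omega(n\log n)$.

The first conclusion has the right order. A unit pulse reveals $B,AB,\ldots,A^nB$, and hence the plant, with $T=n+2$ and $S=O(n^2)$.

**Remark 1 (Random dither).** Theorem 4 also covers a learner that is semialgebraic for each value of a random seed and succeeds with positive probability on each plant of the open set, provided success is jointly measurable. By Fubini's theorem, some seed succeeds on a set of plants of positive measure. That set is semialgebraic, so it contains an open set.

Theorem 4 rests on a lower bound for computing a null vector from overlapping, adaptively chosen views of a matrix.

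**Lemma 2 (Null vectors from partial views).** Let $X$ range over an open ball in $\mathbb R^{(q+1)\times q}$. Let $w_1,\ldots,w_\ell$ be real semialgebraic functions of $X$, called messages, and let $k\geq2$. Assume the following.

1. Each $w_j$ is determined by $w_1,\ldots,w_{j-1}$ and a view $XU_j$. The entries of the matrix $U_j$ are polynomials in $w_1,\ldots,w_{j-1}$.
2. The messages split into $k$ classes. Within each class, the matrices $U_j$ have at most $2q/3$ distinct columns altogether.
3. Some of the messages form a nowhere zero row vector $y$ with $yX=0$.

Then $\ell\geq\lfloor q/15^k\rfloor^2$.

A proposed null vector is cheap to verify, so a fooling set cannot prove this lemma. We argue instead with rank-deficient matrices. They have codimension two, and this remains true after generic values of the messages are fixed. On the other hand, a large set defined by partial views cannot avoid singular matrices to that extent. Appendix C gives the proofs of Lemma 2 and Theorem 4.

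The plants in [1] need only be stabilizable. If uncontrollable modes and nonzero initial states are allowed, the full order $n^3/S$ can be unavoidable for active learners too. Let $\Pi$ be the cyclic shift on $\mathbb R^{n-1}$. For invertible $C\in\mathbb R^{(n-1)\times(n-1)}$, consider the stable plant with state $(\alpha,\eta)\in\mathbb R\times\mathbb R^{n-1}$ given by
$$\alpha_{t+1}=e_1^\top C^{-1}\eta_t+u_t,\qquad \eta_{t+1}=\tfrac12C\Pi C^{-1}\eta_t,\qquad(\alpha_0,\eta_0)=(0,Ce_1). \tag{7}$$

**Theorem 5.** Let $Q=I$. An active semialgebraic learner that returns $K^*$ for (7), on a nonempty open set of matrices $C$, satisfies
$$2(S+1)\left\lceil\frac T{n-1}\right\rceil+n\geq\left\lfloor\frac{n-2}{225}\right\rfloor^2.$$
Conversely, for $1\leq b<n$, the values $S=O(bn)$ and $T=O(n^2/b)$ suffice on an open dense set of matrices $C$.

The proof is in Appendix C.4.

## 5 Discussion

### 5.1 Comparison with IPI and DPI

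Take $b=8$ and $N=n+1$ in Theorem 3. With $O(n)$ state variables, Algorithm 1 then finds the optimal gain of a generic plant in at most $n(n+1)$ samples. DPI needs at least that many for one policy update. Algorithm 1 also accepts off-policy data, so this flexibility does not require a stored model.

The saving in samples does require memory. Among exact semialgebraic learners that accept every informative input, Corollary 1 shows that $n^2$ samples is the best possible order for a state of dimension proportional to $n$. Theorem 4 shows that the order $n$ requires memory of the order of a model under any excitation.

| Input | Learner and task | Plants | Result |
|---|---|---|---|
| Supplied | Continuous or semialgebraic, exact | Any open set | $S\lceil T/N\rceil=\Omega(n^2)$; tight for semialgebraic learners when $N\leq2n$ |
| Supplied | Continuous, fixed cost ratio | $\mathcal F_\Lambda$ | $S\lceil T/N\rceil=\Omega(n^2)$ |
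| Designed | Semialgebraic, exact | Any open set | $T=O(n)$ forces $S=\Omega(n^2)$ |
| Designed | Semialgebraic, exact | Family (7) | $S\lceil T/n\rceil=\Omega(n^2)$; tight |

*Table 1: Summary of the bounds. Tightness refers to $S$ between the orders $n$ and $n^2$.*

### 5.2 Limitations

Algorithm 1 uses exact arithmetic, and we make no claim about its numerical conditioning. Workspace within one update is not counted. This strengthens the lower bounds, but it means that Theorem 3 bounds only the retained state. The constants in Theorems 2, 4 and 5 are useful only asymptotically.

Theorem 4 does not determine the whole tradeoff. After its first episode, Algorithm 1 needs only that the states in each episode span $\mathbb R^n$. A single pulse ensures this when $A$ is invertible. For active learners on generic controllable plants, with $S$ a large multiple of $n$, the sample complexity therefore lies between the orders $n\log n$ and $n^2$. We leave this gap open.

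## 6 Conclusion

For noise-free single-input LQR, the sample advantage of identification observed in [1] is a consequence of its memory. With supplied informative data, state variables and samples can be exchanged at the rate $ST=\Theta(n^3)$ in the range of Corollary 1. With designed excitation, an exact semialgebraic learner still needs order $n^2$ state variables to finish in order $n$ samples. The sharp active tradeoff on controllable plants and the extension to several inputs remain open.

## References

[1] B. Song and A. Iannelli. The role of identification in data-driven policy iteration: A system theoretic study. arXiv:2401.06721, 2024.

[2] S. Tu and B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint. *COLT*, 2019.

[3] H. J. van Waarde, J. Eising, H. L. Trentelman and M. K. Camlibel. Data informativity: A new perspective on data-driven analysis and control. *IEEE Trans. Automat. Control*, 65, 2020.

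[4] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

[5] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[6] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[7] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[8] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27, 1980.

[9] Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. *J. ACM*, 40, 1993.

[10] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye and M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.

[11] X. Sun and C. Wang. Randomized communication complexity for linear algebra problems over finite fields. *STACS*, 2012.

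[12] A. A. Sherstov and A. A. Storozhenko. The communication complexity of approximating matrix rank. arXiv:2410.20094, 2024.

[13] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[14] D. Wiedemann. Solving sparse linear equations over finite fields. *IEEE Trans. Inform. Theory*, 32, 1986.

[15] D. Coppersmith. Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm. *Math. Comp.*, 62, 1994.

[16] L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. System Sci.*, 45, 1992.

[17] T. Lee and A. Shraibman. Disjointness is hard in the multiparty number-on-the-forehead model. *Comput. Complexity*, 18, 2009.

[18] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[19] D. Marker. *Model Theory: An Introduction*. Springer, 2002.

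[20] S. Lang and A. Weil. Number of points of varieties in finite fields. *Amer. J. Math.*, 76, 1954.

## Appendix A: Lower bounds for supplied data

We use two standard facts [18, Chapter 2]. A semialgebraic map on an open ball is analytic on some smaller ball. The dimension of a semialgebraic set equals that of its Zariski closure and is preserved by semialgebraic bijections.

### A.1 Proof of Lemma 1

The characteristic polynomial of $A+BK$ is $z^np_\kappa(1/z)$. Add a unit pulse at time zero to the feedback $Kx_t$. By (3), the generating functions of $\sigma$, $u$ and $x$ are $1/p_\kappa$, $a/p_\kappa$ and $c/p_\kappa$. Parseval's identity gives item 1.

Since $C$ is invertible, $\Phi>0$. The Fejér–Riesz theorem gives $\Phi=\gamma|p|^2$, where $p$ is real, has degree at most $n$, satisfies $p(0)=1$, and has no zero in the closed disc. For stabilizing $K$,
$$\mathcal J(K)=\gamma\int|p/p_\kappa|^2=\gamma+\gamma\int|p/p_\kappa-1|^2.$$
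Hence $p_{\kappa^*}=p$ and $\mathcal J(K^*)=\gamma$. Since $\int\log|p|=0$, item 2 follows.

This also shows that $\kappa^*$ is a semialgebraic function of $(a,r)$. Analyticity follows from the implicit function theorem applied to the Riccati equation. Its derivative at the stabilizing solution is an invertible Lyapunov operator. ∎

### A.2 Two plants with the same output

Fix $a$, and define the *pulse input* of period $N$ by
$$u_{iN}=1,\qquad u_{iN+j}=a_j\quad(1\leq j\leq n),\qquad u_t=0\ \text{ otherwise}.$$
By (3), $\sigma_t$ equals one when $N$ divides $t$ and zero otherwise. Thus $x_{iN+j}=c_j$ for $1\leq j\leq n$, and all other states are zero. The input is $N$-informative for every invertible $C$. Put $L=\lceil T/N\rceil$.

**Lemma 3.** Let $\mathbb S$ be a sphere centred at the origin of a $D$-dimensional space. Let $E_0,E_1:\mathbb S\to\mathbb R^{n\times n}$ and $\varphi:\mathbb S\to\mathbb R^n$ be continuous and odd. Suppose that the column indices split into $\nu$ intervals, on each of which $E_0$ or $E_1$ vanishes identically. Suppose also that the matrices
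$$C_\pm(X)=C^0+E_0(X)\pm E_1(X)$$
lie in a set of invertible matrices on which the learner's states and output, under the pulse input, are continuous in $C$.

If $D>\nu LS+2n$, then there is an $X$ with $\varphi(X)=0$ such that $C_+(X)$ and $C_-(X)$ give the same output $\hat K$, and $\hat KC_+(X)=\hat KC_-(X)$.

*Proof.* Cut each episode into $\nu$ time segments, each showing the columns of one interval. Let $\pi(C)$ list the learner's states at the ends of the segments, stopping with $s_T$. It has at most $\nu LS$ entries.

By the Borsuk–Ulam theorem, the map
$$X\mapsto\big(\pi(C_+(X)),\ \hat K(C_+(X))E_1(X),\ \varphi(X)\big)$$
takes the same value at some pair $X,-X$. The first component shows that $C_+(X)$ and $C_+(-X)$ give the same $\hat K$. By oddness, the other components give $\hat KE_1(X)=0$ and $\varphi(X)=0$.

On each segment, the samples of $C_-(X)$ coincide with those of $C_+(X)$ or with those of $C_+(-X)$. These two runs have the same learner state at every segment boundary. By induction over the segments, the run of $C_-(X)$ has those states too. ∎

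### A.3 Proof of Theorem 1

Choose $a$ and a ball of matrices $C$ with $(a,C)\in\mathcal P$. After shrinking the ball, the states and output under the pulse input are continuous in $C$. Let $C^0$ be its centre, and let $h=\lfloor n/2\rfloor$.

Let $X=[v_1\ \cdots\ v_h]$ range over a small sphere in $\mathbb R^{n\times h}$. Put
$$E_0=[X\ \ 0\ \ 0],\qquad E_1=[0\ \ X\ \ 0],\qquad v(z)=\sum_{j=1}^hv_jz^j,$$
where the blocks have widths $h$, $h$ and $n-2h$. Let $\varphi(X)$ be the $n$ coefficients of the cosine polynomial $\operatorname{Re}\,[c^0(z)^*Qz^hv(z)]$.

Suppose that $nh>2LS+2n$, and apply Lemma 3 with $\nu=2$. The learner is exact, so the two plants have the same $\kappa^*$. By Lemma 1, their functions $\Phi_+$ and $\Phi_-$ are proportional.

However, $c_\pm=c^0+v\pm z^hv$ and $\varphi(X)=0$ give
$$\Phi_+-\Phi_-=4\operatorname{Re}(z^h)\,\|v(z)\|_Q^2.$$
This function is not identically zero. Its mean is zero, because $\|v(z)\|_Q^2$ has degree at most $h-1$. Two different positive functions with the same mean cannot be proportional. Hence
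$$2LS\geq nh-2n\geq n(n-5)/2.\qquad∎$$

### A.4 Proof of Theorem 2

Choose an integer $\mu\geq1$ such that
$$\sqrt{3^\mu/(4\mu+8)}-1\geq\sqrt5\,(2\Gamma)^6. \tag{8}$$
Put
$$\Lambda=1+2^\mu,\qquad n_0=256(2\mu+4)^2,\qquad\varepsilon=\frac1{128(\mu+1)(2\mu+4)^2}.$$
Let $h=\lfloor n/(\mu+2)\rfloor$, so that $h\geq n/(2\mu+4)$.

*A large sphere of high-rank matrices.* Let $j=\lfloor h/8\rfloor+1$. The $h\times h$ matrices of corank at least $j$ form an algebraic cone of codimension $j^2$. A generic real subspace of dimension $D=j^2>h^2/64$ meets this cone only at zero. Every matrix $X$ on the unit sphere of that subspace has rank at least $7h/8$.

Obtain $V(X)$ from $\lambda X$ by truncating its singular values at one. This map is continuous and odd. By compactness, for a large enough $\lambda$,
$$\|V(X)\|\leq1,\qquad\|V(X)\|_F^2\geq7h/8.$$

*The plants.* Take $C^0=I$. For $0\leq i\leq\mu$, place $\binom\mu iV$ in the last $h$ rows and in the columns $ih+1,\ldots,ih+h$. Let $E_0$ collect the blocks with even $i$, and $E_1$ those with odd $i$.

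Since $(\mu+1)h\leq n-h$, we have $(E_0\pm E_1)^2=0$. Also $\|E_0\pm E_1\|\leq2^\mu$. Hence both plants lie in $\mathcal F_\Lambda$. Our constants give $D>(\mu+1)LS+2n$. Lemma 3, with $\varphi=0$ and $\nu=\mu+1$, now provides two plants with the same $\hat K$ and the same $\kappa=\hat KC_\pm$.

*Their spectra.* Let $v(z)=V(z,\ldots,z^h)^\top$, placed in the last $h$ coordinates. Then
$$c_\pm(z)=c^0(z)+(1\pm z^h)^\mu v(z),\qquad\|c^0(z)\|^2=n.$$
We have $\|v\|^2\leq h$ and $\int\|v\|^2\geq7h/8$. By Markov's inequality, $\|v\|^2\geq h/2$ outside a set of measure $1/4$.

The set where $|1+z^h|\leq1$ has measure $1/3$, and $|1-z^h|^2\geq3$ there. Therefore, on a set of measure at least $1/12$,
$$\Phi_+\leq1+(\sqrt n+\sqrt h)^2\leq5n,\qquad \Phi_-\geq\big(\sqrt{3^\mu h/2}-\sqrt n\big)^2\geq5n(2\Gamma)^{12},$$
where the last step uses (8).

Put $\Psi=(\Phi_++\Phi_-)/2$. The ratio $\Psi/\Phi_+$ is at least $1/2$ everywhere and at least $(2\Gamma)^{12}/2$ on that set. Thus $\int\log(\Psi/\Phi_+)\geq\log\Gamma$. The same argument applies to $\Phi_-$.

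*Their costs.* Both closed loops have the polynomial $p_\kappa$. If they are unstable, both costs are infinite. Otherwise $\int\log|p_\kappa|=0$, and Lemma 1 and Jensen's inequality give
$$\frac{\mathcal J_+(\hat K)+\mathcal J_-(\hat K)}2=\int\frac{\Psi}{|p_\kappa|^2}\geq\exp\int\log\Psi\geq\Gamma\max_\pm\mathcal J_\pm(K_\pm^*).$$
One of the two plants therefore satisfies the claim. ∎

## Appendix B: Proof of Theorem 3

Consider the controllable plants for which $(A,e_1^\top)$ is observable and both $\mathcal R$ and $\mathcal O$ have rank $n$. Each condition excludes a proper algebraic set. For the two rank conditions, properness follows by substituting $M=Z^b$ and $M^\top=Z^b$, respectively. These plants therefore form an open dense set.

*Step 1.* Let $t_0$ be the time of the first nonzero input. All earlier samples vanish and the first episode is informative, so $t_0\leq N-n-1$. In particular, $t_0+2n<2N$. A triangular system with diagonal $u_{t_0}$ then gives $e_1^\top A^jB$ for $0\leq j<2n$. The $n\times n$ Hankel matrix of these numbers is invertible, by controllability and observability. Hence the Cayley–Hamilton recurrence determines $a$. The recorded inputs and (3) give $\xi_{2N}$.

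*Step 2.* The entries of $Mw$ are $w^\top c_j$, and $\sum_www^\top=Q$. The running sum is therefore $r$, and Lemma 1 gives $\kappa^*$.

*Steps 3 and 4.* The blocks of $\mathcal OM\mathcal R$ are $E^\top M^{i+j+1}E$, and those of $\mathcal O\kappa^{*\top}$ are $E^\top M^i\kappa^{*\top}$, for $0\leq i,j<d$. All of them have been kept. The system is solvable because $M\mathcal R$ is onto. Since $\mathcal O$ is injective, every solution satisfies $M\mathcal R\gamma=\kappa^{*\top}$. Thus $\mathcal R\gamma=K^{*\top}$.

*Resources.* The number of episodes is $2+d+(2d-1)+(d-1)=4d$. Step 1 stores $4N$ numbers. Afterwards, using $db\leq2n$, the state consists of:

- $4n$ numbers for $a$, two values of $\xi$, and $r$ or $\kappa^*$;
- at most $2n$ numbers for $\gamma$;
- at most $(b+1)n$ numbers for $W$;
- at most $(b+2)N$ numbers for the record of the current episode;
- at most $2db(b+1)\leq4(b+1)n$ numbers for the rows kept in Step 3.

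The total is at most $(6b+13)N\leq20bN$. All the maps are semialgebraic. ∎

## Appendix C: Lower bounds for designed excitation

### C.1 Singular matrices in cylinder intersections

A *constructible* set is a finite Boolean combination of zero sets of polynomials. We put $\dim\emptyset=-\infty$.

**Lemma 4.** Let $\mathbb K$ be an algebraically closed field. Let $k\geq2$, $m\geq1$ and $\nu=2^{k+1}k^2$. Partition the columns of $q\times q$ matrices into blocks $0,\ldots,k$, each of size at least $(\nu+1)m$.

Let $\mathcal Z=\mathcal Z^1\cap\cdots\cap\mathcal Z^k$, where each $\mathcal Z^g$ is constructible and membership in it does not depend on block $g$. Let $\mathcal Z_j$ be the set of matrices of corank $j$ in $\mathcal Z$. If
$$\dim\mathcal Z_j<\dim\mathcal Z_0-\frac{j(j+1)}2\qquad\text{for all }j\geq1, \tag{9}$$
then $\dim\mathcal Z_0\leq q^2-m^2$.

*Proof.* Once the number and degrees of the defining polynomials are bounded, the statement is first order, because dimension is definable in algebraic families. By the Lefschetz principle [19], it suffices to prove it over the algebraic closure of each finite field.

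Let $\mathbb F$ run through the finite extensions of a finite field over which all the sets and their irreducible components are defined. Put $\tau=|\mathbb F|$. By the Lang–Weil estimate [20], $|\mathcal Z_j(\mathbb F)|\asymp\tau^{\dim\mathcal Z_j}$ as $\tau\to\infty$. All implied constants below are independent of $\tau$. We estimate one expectation in two ways.

*A random matrix.* Let $H_0$ and $H_{g,i}$, for $1\leq g\leq k$ and $1\leq i\leq\nu$, be independent uniform matrices in $\mathbb F^{m\times m}$. Then
$$G=H_0+\sum_{i=1}^\nu H_{k,i}\cdots H_{1,i}$$
is uniform, so $\Pr[\operatorname{corank}G=j]\asymp\tau^{-j^2}$ for $0\leq j\leq m$.

Associate one unknown with each of the $q$ columns. In every block $g$, select a vector of unknowns $v_g\in\mathbb F^m$. For $g\geq1$, select further vectors $v_{g,1},\ldots,v_{g,\nu}\in\mathbb F^m$. Let $M(H)$ be the coefficient matrix of the system
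$$v_g=v_0\quad(1\leq g\leq k),\qquad v_{1,i}=v_0,\qquad v_{g+1,i}=H_{g,i}v_{g,i}\quad(1\leq g<k),$$
$$H_0v_0+\sum_iH_{k,i}v_{k,i}=0,$$
in which every unselected unknown is also set to zero.

The matrix $M(H)$ is square. For $g\geq1$, the matrices $H_{g,i}$ occur only in block $g$. The kernel of $M(H)$ is isomorphic to $\ker G$ and projects injectively into every block.

Put $\mathsf M=\mathsf LM(H)\mathsf D$. Here $\mathsf L$ is a uniform invertible matrix and $\mathsf D$ is a uniform invertible block-diagonal matrix, independent of each other and of $H$. Let $\mathcal Y_j$ be the set of corank-$j$ matrices whose kernel projects injectively into every block.

Block-diagonal matrices act transitively on these kernels. Left multiplication acts transitively on the matrices with a given kernel. Hence, given any $H$ with $\operatorname{corank}G=j$, the matrix $\mathsf M$ is uniform on $\mathcal Y_j$. This set is nonempty and open in the irreducible variety of corank-$j$ matrices, so $|\mathcal Y_j|\asymp\tau^{q^2-j^2}$. The set $\mathcal Y_0$ consists of all invertible matrices.

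*First estimate.* Fix a nontrivial additive character $\chi$ of $\mathbb F$, and define
$$\psi(G)=\sum_{Y\in GL_m(\mathbb F)}\chi(\operatorname{tr}YG),\qquad\Sigma=\mathbb E\big[\psi(G)\,\mathbf 1_{\mathcal Z}(\mathsf M)\big].$$
Möbius inversion on the lattice of subspaces gives
$$\mathbf 1[\ker Y=0]=\sum_{U\subseteq\ker Y}(-1)^{\dim U}\tau^{\binom{\dim U}2}.$$
Let $U$ have codimension $i$. The sum of $\chi(\operatorname{tr}YG)$ over all $Y$ that vanish on $U$ equals $\tau^{mi}$ if $U\supseteq\operatorname{im}G$, and zero otherwise. If $G$ has corank $j$, there are $O(\tau^{i(j-i)})$ such subspaces for $i\leq j$, and none for $i>j$. Moreover,
$$\binom{m-i}2+mi+i(j-i)=\binom m2+\binom{j+1}2-\binom{j-i+1}2.$$
It follows that $|\psi(G)|=O\big(\tau^{\binom m2+j(j+1)/2}\big)$, and that $\psi(G)=(-1)^m\tau^{\binom m2}$ when $j=0$.

Corank $j$ therefore contributes $O\big(\tau^{\binom m2+j(j+1)/2+\dim\mathcal Z_j-q^2}\big)$ to $\Sigma$, and this order is attained for $j=0$. By (9), that term dominates:
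$$|\Sigma|\asymp\tau^{\binom m2+\dim\mathcal Z_0-q^2}. \tag{10}$$

*Second estimate.* We use the following form of the inequality in [16]. Let $F$ be a multilinear form in $k$ independent uniform vectors. Let $|\phi_g|\leq1$, where $\phi_g$ does not depend on the $g$-th vector. Then
$$\Big|\mathbb E\Big[\chi(F)\prod_{g=1}^k\phi_g\Big]\Big|^{2^k}\leq\mathbb E\,\chi(F). \tag{11}$$
Indeed, $k$ applications of the Cauchy–Schwarz inequality remove the factors $\phi_g$. They replace each argument of $F$ by a difference of two independent copies, which is again uniform.

Fix $Y\in GL_m(\mathbb F)$, together with $H_0$, $\mathsf L$ and $\mathsf D$. Apply (11) to the vectors $(H_{g,i})_i$, with $\phi_g=\mathbf 1_{\mathcal Z^g}(\mathsf M)$ and $F=\sum_i\operatorname{tr}(YH_{k,i}\cdots H_{1,i})$. Averaging over the matrices $H_{1,i}$ gives
$$\mathbb E\,\chi(F)=\Pr[H_{k,1}\cdots H_{2,1}=0]^\nu=O\big(\tau^{-\nu m^2/k^2}\big),$$
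because a zero product has a factor of corank at least $m/k$.

By the choice of $\nu$, each $Y$ contributes $O(\tau^{-2m^2})$ to $\Sigma$. There are at most $\tau^{m^2}$ matrices $Y$, so $|\Sigma|=O(\tau^{-m^2})$. Comparison with (10) proves the lemma. ∎

### C.2 Proof of Lemma 2

Put $m=\lfloor q/15^k\rfloor$. We may assume $m\geq1$.

*Algebraic relations.* Shrink the ball so that all messages are analytic. The analytic semialgebraic functions on the ball form an integral domain. Let $\Omega$ be an algebraic closure of its field of fractions. Put $\mathbb K_j=\mathbb R(w_1,\ldots,w_j)$, and let $\mathbb K$ be the algebraic closure of $\mathbb K_\ell$ in $\Omega$. Its transcendence degree $e$ over $\mathbb R$ is at most $\ell$.

The transcendence degree of a list of such functions equals the dimension of its image. By assumption 1, appending $w_j$ to the list $(w_1,\ldots,w_{j-1},XU_j)$ does not change that dimension. So $w_j$ is algebraic over $\mathbb K_{j-1}(XU_j)$.

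After clearing denominators, we obtain a polynomial $P_j(V,w)$ over $\mathbb K_{j-1}$, of positive degree in $w$ and with leading coefficient $\lambda_j(V)$, such that
$$P_j(XU_j,w_j)=0,\qquad\lambda_j(XU_j)\neq0.$$
Now regard the $w_j$, the $U_j$ and $y$ as constants over $\mathbb K$. Define the constructible set
$$\mathcal Z=\{X':\ yX'=0,\ \ P_j(X'U_j,w_j)=0,\ \ \lambda_j(X'U_j)\neq0\ \text{ for all }j\}.$$
Let $\mathcal Z_j$ be its subset of matrices of rank $q-j$.

*Dimensions.* Let $X'$ be any point of $\mathcal Z$ with entries in an extension field of $\mathbb K$. Each $w_j$ is a root of a nonzero polynomial over $\mathbb K_{j-1}(X')$. By induction, all of $\mathbb K$ is algebraic over $\mathbb R(X')$. Consequently,
$$\operatorname{trdeg}_{\mathbb K}\mathbb K(X')=\operatorname{trdeg}_{\mathbb R}\mathbb R(X')-e. \tag{12}$$

The dimension of a constructible set over $\mathbb K$ is the largest transcendence degree of its points over $\mathbb K$. The matrix of coordinate functions $X$ is a point of $\mathcal Z_0$, and its entries are algebraically independent over $\mathbb R$. The matrices of rank $q-j$ have codimension $j(j+1)$ among $(q+1)\times q$ matrices. Thus (12) gives
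$$\dim\mathcal Z_0=q(q+1)-e,\qquad\dim\mathcal Z_j\leq q(q+1)-e-j(j+1). \tag{13}$$
In particular, (9) holds.

*Cylinder structure.* For each class $g$, the row vectors that annihilate all its matrices $U_j$ form a $\mathbb K$-space of dimension at least $q/3$. Choose $\lfloor q/(3k)\rfloor$ rows from each of these spaces, keeping all chosen rows independent. This can be done one row at a time, because at most $q/3$ rows are chosen in total. Complete them to an invertible matrix $W$. The chosen groups index blocks $1,\ldots,k$, and the remaining rows index block $0$.

Let the columns of $Y$ be a basis of $\ker y$. The map $M\mapsto X'=YMW$ is a linear, rank-preserving bijection from the $q\times q$ matrices onto $\{X':yX'=0\}$. In these coordinates, the conditions of class $g$ do not involve block $g$ of $M$.

For $k\geq2$ we have $3k(2^{k+1}k^2+1)\leq15^k$, so the blocks are large enough for Lemma 4. That lemma and (13) give $q(q+1)-e\leq q^2-m^2$. Hence $\ell\geq e\geq m^2$. ∎

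### C.3 Proof of Theorem 4

*A family with constant $\kappa^*$.* Consider a point with $a=0$ and $C^\top QC=I$. There $r=(n,0,\ldots,0)$. Differentiating
$$R|a(z)|^2+n=\mathcal J(K^*)|p_{\kappa^*}(z)|^2$$
with respect to $a$ at $a=0$ gives
$$\frac{\partial\kappa^*}{\partial a}=\frac n{R+n}I.$$
Such points lie in both connected components of $\mathbb R^n\times GL_n(\mathbb R)$. By analyticity, this Jacobian is invertible on an open dense set.

The given open set of plants therefore contains a point $(a^0,C^0)$ where the Jacobian is invertible and $\kappa^0=\kappa^*(a^0,C^0)\neq0$. By the implicit function theorem, each $C$ near $C^0$ has a unique $a(C)$ near $a^0$ with $\kappa^*(a(C),C)=\kappa^0$. This function is semialgebraic. By uniqueness and Lemma 1, it is determined by $r(C)$.

Put $q=n-1$. Choose an invertible matrix $F$ whose first $q$ columns span $\ker\kappa^0$, and let $c$ be the last column of $C^0F$. Restrict attention to the plants $(a(C),C)$ with
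$$C=[X\ \ c]F^{-1},$$
where $X$ ranges over a small ball around the first $q$ columns of $C^0F$. Since $K^*C=\kappa^0$, these plants satisfy $K^*\neq0$ and $K^*X=0$.

Write $F^{-1}\xi_t=(\zeta_t,\beta_t)\in\mathbb R^q\times\mathbb R$. Then
$$x_t=X\zeta_t+\beta_tc. \tag{14}$$
By (3), the entries of $\zeta_t$ and $\beta_t$ are polynomials in $a,u_0,\ldots,u_{t-1}$.

*The messages.* We list the following messages in order.

1. Split the columns of $X$ into four groups of size at most $\lceil q/4\rceil$. Each $r_i$ has degree at most two in $X$. It is therefore a sum of six polynomials, one for each pair of groups. List these $6n$ values. They form six classes, each viewing at most $2\lceil q/4\rceil\leq2q/3$ columns.
2. List the $n$ entries of $a$. They are determined by the preceding messages.
3. Cut the $T$ samples into $k$ consecutive segments of length at most $\lceil n/2\rceil\leq2q/3$. For each segment, list its inputs in time order and then the learner's state at its end. By (14), each of these values is determined by earlier messages and by the vectors $X\zeta_t$ seen so far in that segment. Each such $\zeta_t$ is a polynomial in earlier messages. Every segment forms one class.
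4. List the $n$ entries of $\hat K=K^*$. They are determined by $s_T$.

The messages in items 2 and 4 need no view and may join any class. There are $kS+T+8n$ messages in $k+6$ classes, so Lemma 2 gives (6).

If $T=O(n)$, then $k$ is bounded and (6) gives $S=\Omega(n^2)$. Now let $S=O(n^{2-\varepsilon})$, and suppose that $k\leq(\varepsilon/4)\log_{15}n$. The left side of (6) is then $O(n^{2-\varepsilon}\log n)$, while the right side is $\Omega(n^{2-\varepsilon/2})$. This is impossible for large $n$, so $T=\Omega(n\log n)$. ∎

### C.4 Proof of Theorem 5

In (7), the input $u_t$ affects only the cost terms $Ru_t^2+\alpha_{t+1}^2$. Hence
$$K^*=-\frac1{1+R}\big[\,0\ \ \ e_1^\top C^{-1}\big].$$
For every input, $\eta_t=2^{-t}C\Pi^te_1$. In particular, $e_1^\top C^{-1}\eta_t$ does not depend on $C$.

Fix the first column of $C$, and let $X$ consist of the other $q=n-2$ columns. The last $n-1$ entries of $K^*$ form a nonzero left null vector of $X$. Cut each period of $n-1$ samples into two segments, each showing at most $\lceil q/2\rceil\leq2q/3$ columns of $X$. Use the same cut in every period.

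Take as messages the pairs $(s_t,\alpha_t)$ at the ends of the segments, stopping at time $T$, followed by the output. They fall into two classes. Lemma 2 with $k=2$ gives the lower bound.

For the upper bound, each period displays all columns of $C$ up to known factors. It therefore provides one product $C^\top W$. Apply Steps 3 and 4 of Algorithm 1 with $M=C^\top$ and with $e_1^\top$ in place of $\kappa^*$. By Appendix B, they compute $e_1^\top C^{-1}$ on an open dense set, using $O(n/b)$ periods and $O(bn)$ state variables. ∎
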